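# A Short Convergence Proof for Gradient Dynamic Programming and Gradient Temporal-difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In this article, we give a short, self-contained proof of the main convergence theorem for linear GTD(0), also known as TDC. The theorem says that the projected Bellman error tends to zero with probability one, along a single off-policy trajectory, whenever the ratio of the two step sizes exceeds an explicit threshold. Earlier arguments establish stability of the expected update and then appeal to a general theorem of stochastic approximation. Ours observes that the expected update is monotone in two explicit inner products, and applies one supermartingale calculation to each. We keep the original threshold and step-size conditions. The same proof covers linearly dependent features and singular projected Bellman equations, and its first half proves convergence of the deterministic algorithm GDP.

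**Keywords:** Temporal-difference learning, Dynamic programming, Off-policy, Projected Bellman error, Lyapunov functions, Markov noise

## 1. Issues in proving convergence of gradient-TD methods

Gradient temporal-difference methods approximate the value function of one policy from data generated by another, at a cost per step linear in the number of weights (Sutton et al. 2009). They maintain two weight vectors, with step sizes $\alpha_t$ and $\beta_t$. The manuscript *Gradient-descent Algorithms for Approximate Policy Evaluation by Dynamic Programming and Temporal-difference Learning*, cited here as GDA, considers a fixed ratio $\eta=\beta_t/\alpha_t$. Its main theorem (Theorem 3) states that linear GTD(0) drives the projected Bellman error (PBE) to zero if $\eta$ exceeds a certain eigenvalue, a threshold that also appears in Maei (2011). Its Theorem 1 is the deterministic counterpart. A proof of these results must deal with three issues.

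The first issue is the stability of the expected update. GDA locates the eigenvalues of a block matrix by reducing its characteristic determinant to a quadratic equation with complex coefficients. The simplest earlier argument we know is that of Lim and Lee (2023). They subtract a multiple of one weight vector from the other, use a sum of squares as a Lyapunov function, and finish with LaSalle's invariance principle. Our change of variables is theirs, up to scaling. In place of the invariance principle, we add the squared length of the update to the squared length of the error. Measuring the length of the update is Krasovskii's (1963) classical device, and modifying a norm to reveal hidden dissipation is the theme of hypocoercivity (see Achleitner, Arnold & Mehrmann 2023).

The second issue is noise, and this is where most of the work has been. GDA outlines a reduction to Theorem 17 of Benveniste, Métivier and Priouret (1990). Lim and Lee assume independent samples and invoke the theorem of Borkar and Meyn (2000), which Liu, Chen and Zhang (2025) extended to Markov noise. More direct treatments also exist. Kara (2026) handles linear iterations with a positive definite mean matrix, using a Poisson equation, stopping times, and a separate proof of boundedness. Zhang (2025) groups the steps into blocks, for step sizes $(t+2)^{-\nu}$ with $2/3<\nu<1$. We instead add the expected effect of all future noise to the Lyapunov function. This is the perturbed Lyapunov function method (see Kushner & Yin 2003). For a linear iteration it reduces to one identity, and it requires no monotonicity of the step sizes.

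The third issue is degeneracy. Features may be linearly dependent, and off-policy the projected Bellman equation may be singular. Yu (2017) allows both, but her results for TDC concern a constrained algorithm on two time scales. Mahadevan et al. (2026) treat unconstrained TDC on two time scales, with independent features. Our proof needs no separate argument for the degenerate cases, because it never requires a unique equilibrium.

Figure 1 summarizes the comparison. The devices just named are all known. Our contribution is the way they are combined: Lemma 1, and the double application of Theorem 2 that proves the main theorem.

| Issue | GDA | Lim & Lee (2023) | This article |
|---|---|---|---|
| Expected update | Determinants and complex roots | Lyapunov function and LaSalle's principle | One inequality, used twice |
| Noise | Benveniste et al. (cited) | Borkar & Meyn (cited) | One supermartingale (constructed here) |
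| Single trajectory | Outlined | No | Yes |
| Singular equation | No | No | Yes |

*Figure 1: Convergence arguments for gradient-corrected TD with a fixed step-size ratio.*

Beyond linear algebra and conditional expectation, we use two textbook facts:

- A nonnegative supermartingale converges to a finite limit with probability one (Williams 1991, Chapter 11).
- The $k$-step transition probabilities of a finite, irreducible, aperiodic Markov chain converge geometrically to its stationary distribution (Levin & Peres 2017, Theorem 4.9).

## 2. Markov decision processes and the PBE objective

Consider a Markov decision process (MDP) with finitely many states and actions and discount rate $\gamma$. The target policy $\pi$ has row-stochastic transition matrix $P_\pi$ and expected reward vector $r_\pi$. The value of state $s$ is approximated by $\theta^\top\phi(s)$, with $\theta,\phi(s)\in\mathbb R^n$. Let $\Phi$ have rows $\phi(s)^\top$, let $d$ be a distribution on states, and let $D\doteq\operatorname{diag}(d)$. Define

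$$C\doteq\Phi^\top D\Phi,\qquad A\doteq\Phi^\top D(I-\gamma P_\pi)\Phi,\qquad b\doteq\Phi^\top Dr_\pi .$$

With $C^+$ denoting the Moore–Penrose pseudoinverse, the PBE objective is

$$J_{\rm PBE}(\theta)\doteq(b-A\theta)^\top C^+(b-A\theta). \tag{1}$$

We write $|\cdot|$ for the Euclidean norm and $U$ for the range of $C$. This is the span of the $\phi(s)$ with $d(s)>0$, so it contains $b$ and the range of $A$. Both $C$ and $C^+$ are positive definite on $U$.

### 2.1 The minimum of the objective

Minimizing (1) is a linear least-squares problem, so it has a solution $\theta^*$. Fix one, and put $J^*\doteq J_{\rm PBE}(\theta^*)$ and $w^*\doteq C^+(b-A\theta^*)\in U$. Then

$$Cw^*=b-A\theta^*,\qquad A^\top w^*=0. \tag{2}$$

The first equation holds because $b-A\theta^*\in U$, and the second says that the gradient vanishes at $\theta^*$. Expanding (1) about $\theta^*$ gives

$$J_{\rm PBE}(\theta)-J^*=\big(A(\theta-\theta^*)\big)^\top C^+A(\theta-\theta^*). \tag{3}$$

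We will prove convergence to $J^*$, which is zero exactly when $A\theta=b$ has a solution. GDA takes $A$ to be nonsingular (its Section 3.3), so in its setting $J^*=0$ and our conclusions are the ones it states.

Solvability is not automatic off-policy. Take two states with scalar features 1 and 2, and let action $i$ lead to state $i$ with reward 1. Let $\pi$ always choose action 2, and let $d$ be uniform, as it is under uniformly random behavior. For $\gamma=5/6$ we get $A=0$, $b=3/2$, and $C=5/2$. Then $J_{\rm PBE}$ equals $9/10$ for every $\theta$.

### 2.2 The threshold on the step-size ratio

Let $H\doteq(A+A^\top)/2$ and $L\doteq(C^+)^{1/2}$. The matrix $C^+H=L(LH)$ has the same eigenvalues as the symmetric matrix $LHL$, so they are real. GDA's threshold is

$$\eta_{\min}\doteq\max\{0,\ \lambda_{\max}(-C^+H)\}. \tag{4}$$

Any $u\in U$ equals $Ly$ with $y=C^{1/2}u$. Hence $u^\top Au=y^\top LHLy\ge-\eta_{\min}\,u^\top Cu$. For each $\eta>\eta_{\min}$ there is therefore a $c>0$ such that

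$$u^\top(A+\eta C)u\ \ge\ (\eta-\eta_{\min})\,u^\top Cu\ \ge\ c|u|^2,\qquad\forall u\in U. \tag{5}$$

We fix such an $\eta$ for the rest of the article.

## 3. Gradient dynamic programming (GDP)

We begin with the deterministic algorithm. Since $\gamma(P_\pi\Phi)^\top D\Phi=C-A^\top$, linear GDP with step sizes $\alpha$ and $\beta=\eta\alpha$ is

$$\begin{aligned}
\theta_{t+1}&=\theta_t+\alpha\,(b-A\theta_t-Cw_t+A^\top w_t),\\
w_{t+1}&=w_t+\eta\alpha\,(b-A\theta_t-Cw_t).
\end{aligned}\tag{6}$$

The component of $w_t$ orthogonal to $U$ never changes and affects neither increment. We may thus assume that $w_t\in U$.

### 3.1 Two inner products

The two updates share the term $b-A\theta_t-Cw_t$. To cancel it, use the coordinates

$$u\doteq w-w^*,\qquad v\doteq\sqrt\eta\,(\theta-\theta^*)-u/\sqrt\eta,\qquad z\doteq(u,v)\in Z\doteq U\times\mathbb R^n. \tag{7}$$

By (2), one step of (6) changes $v$ by $\alpha\sqrt\eta A^\top u$ and changes $u$ by $-\alpha u'$, where

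$$u'\doteq\eta A(\theta-\theta^*)+\eta Cu=(A+\eta C)u+\sqrt\eta\,Av. \tag{8}$$

Thus GDP is

$$z_{t+1}=z_t-\alpha Gz_t,\qquad G\doteq\begin{pmatrix}A+\eta C&\sqrt\eta\,A\\-\sqrt\eta\,A^\top&0\end{pmatrix}, \tag{9}$$

and $G$ maps $Z$ into $Z$. The off-diagonal blocks cancel in the quadratic form of $G$, so (5) gives

$$z^\top Gz=u^\top(A+\eta C)u\ \ge\ c|u|^2,\qquad\forall z\in Z. \tag{10}$$

This controls only $u$. To control the rest, we apply it to $Gz$ as well. Define a second inner product on $Z$, its norm, and the corresponding quadratic form of $G$:

$$\langle y,z\rangle_G\doteq y^\top z+(Gy)^\top Gz,\qquad\|z\|_G^2\doteq|z|^2+|Gz|^2,\qquad q(z)\doteq\langle z,Gz\rangle_G .$$

**Lemma 1 (Dissipation bounds the update and the error)** *There is a constant $K>0$ such that, for every $z\in Z$ and the corresponding $\theta$,*

$$\|Gz\|_G^2\le Kq(z)\qquad\text{and}\qquad J_{\rm PBE}(\theta)-J^*\le Kq(z).$$

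**Proof** The first block of $Gz$ is $u'$. Applying (10) to $z$ and to $Gz$,

$$q(z)=z^\top Gz+(Gz)^\top G(Gz)\ \ge\ c\,\big(|u|^2+|u'|^2\big).$$

Both $Gz=(u',-\sqrt\eta A^\top u)$ and $A(\theta-\theta^*)=u'/\eta-Cu$ are linear functions of $(u,u')$. So $\|Gz\|_G^2$ and the right side of (3) are quadratic forms in $(u,u')$, and each is at most a constant times $|u|^2+|u'|^2$. ■

### 3.2 Convergence of linear GDP

**Theorem 1 (Convergence of linear GDP)** *Let the finite MDP, the features, and the distribution $d$ be arbitrary, and let $\eta>\eta_{\min}$. There is an $\alpha_{\max}>0$ such that, for $0<\alpha<\alpha_{\max}$ and any initial weights, the iterates (6) satisfy $J_{\rm PBE}(\theta_t)\to J^*$. In particular, $J_{\rm PBE}(\theta_t)\to0$ whenever $A\theta=b$ has a solution.*

**Proof** Take $\alpha_{\max}=1/K$. By Lemma 1,

$$\|z-\alpha Gz\|_G^2=\|z\|_G^2-2\alpha q(z)+\alpha^2\|Gz\|_G^2\ \le\ \|z\|_G^2-\alpha q(z). \tag{11}$$

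Summing along the iterates gives $\sum_tq(z_t)<\infty$. Hence $0\le J_{\rm PBE}(\theta_t)-J^*\le Kq(z_t)\to0$. ■

**Remark on the order of updates.** GDA's proof treats the two updates as simultaneous, as in (6). Its definition could also be read as using $\theta_{t+1}$ in the update of $w$. The theorem holds under that reading too, although nothing below depends on this.

The iteration then becomes $z\leftarrow z-\alpha Gz+\alpha^2EGz$ for a fixed linear map $E$ on $Z$. Let $\ell(z)$ be the $\|\cdot\|_G$-distance from $z$ to $\ker G$ in $Z$. By Lemma 1, the nonnegative quadratic forms $q$ and $\ell^2$ both vanish exactly on $\ker G$, so each is at most a constant times the other. Applying (11) to the shortest vector in $z+\ker G$ gives $\ell(z-\alpha Gz)\le(1-c'\alpha)\ell(z)$, with $c'>0$ independent of $\alpha$. The extra term has norm $O(\alpha^2)\ell(z)$. For small $\alpha$, both $\ell(z_t)$ and $J_{\rm PBE}(\theta_t)-J^*$ therefore decay geometrically under either reading.

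## 4. Gradient temporal-difference learning (GTD)

In the learning case, a behavior policy $\mu$ generates one trajectory $S_0,A_0,R_1,S_1,\ldots$. As in Section 5 of GDA, the state chain is irreducible and aperiodic, and $d$ is its stationary distribution. The ratio $\rho(s,a)\doteq\pi(s,a)/\mu(s,a)$ is finite, meaning that $\mu(s,a)>0$ whenever $\pi(s,a)>0$. The rewards need only have finite variance, and $S_0$ may have any distribution.

Write $\phi_t\doteq\phi(S_t)$, $\rho_t\doteq\rho(S_t,A_t)$, and $\delta_t\doteq R_{t+1}+\gamma\theta_t^\top\phi_{t+1}-\theta_t^\top\phi_t$. Linear GTD(0) with $\beta_t=\eta\alpha_t$ is

$$\begin{aligned}
\theta_{t+1}&=\theta_t+\alpha_t\rho_t\big[\delta_t\phi_t-\gamma\phi_{t+1}(\phi_t^\top w_t)\big],\\
w_{t+1}&=w_t+\eta\alpha_t\rho_t\big(\delta_t-\phi_t^\top w_t\big)\phi_t .
\end{aligned}\tag{12}$$

Since every $\phi_t$ lies in $U$, we may again assume that $w_t\in U$.

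### 4.1 GTD(0) as a linear iteration

The updates (12) are exactly (6), with step size $\alpha_t$ and with $C$, $A$, and $b$ replaced by

$$\hat C_t\doteq\rho_t\phi_t\phi_t^\top,\qquad\hat A_t\doteq\rho_t\phi_t(\phi_t-\gamma\phi_{t+1})^\top,\qquad\hat b_t\doteq\rho_tR_{t+1}\phi_t .$$

Because $\mu\rho=\pi$, these have means $C$, $A$, and $b$ when $S_t\sim d$.

In the coordinates (7), GTD(0) therefore reads $z_{t+1}=z_t-\alpha_t(G_tz_t+g_t)$, with $G_t:Z\to Z$ and $g_t\in Z$. The pair $(G_t,g_t)$ is a fixed linear function of $(\hat C_t,\hat A_t,\hat b_t)$. By (9), that function takes $(C,A,b)$ to $(G,0)$. Appending a constant coordinate, $x_t\doteq(z_t,1)\in Z\times\mathbb R$, removes the additive term:

$$x_{t+1}=x_t-\alpha_tM_tx_t. \tag{13}$$

Here $M_t$ and its stationary mean $M$ are

$$M_t\doteq\begin{pmatrix}G_t&g_t\\0&0\end{pmatrix},\qquad M\doteq\begin{pmatrix}G&0\\0&0\end{pmatrix}.$$

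Let $\mathcal F_t$ be the history up to and including $S_t$, and write $\mathbb E_t\doteq\mathbb E[\,\cdot\mid\mathcal F_t]$. By the Markov property, $\mathbb E_tM_t=m(S_t)$ for a function $m$ with $\sum_sd(s)m(s)=M$. Consequently,

$$\mathbb E_tM_{t+k}-M=\sum_s\big(\Pr\{S_{t+k}=s\mid S_t\}-d(s)\big)\,m(s).$$

The rewards have finite variance and the chain converges geometrically. So, in any operator norm, there are constants $K_0$ and $\kappa\in(0,1)$ such that

$$\mathbb E_t\|M_t\|^2\le K_0,\qquad\|\mathbb E_tM_{t+k}-M\|\le K_0\kappa^k,\qquad\forall t,k\ge0. \tag{14}$$

### 4.2 Monotone linear stochastic iterations

The next result takes the place of the general stochastic-approximation theorem cited in GDA. It asks only that $M$ be monotone, so it tolerates both the constant coordinate and a singular $G$.

**Theorem 2 (Monotone linear stochastic iterations)** *Consider (13) on a finite-dimensional real space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $x_0$ be fixed, let $M_t$ be $\mathcal F_{t+1}$-measurable and satisfy (14), and let $\alpha_t>0$ be deterministic with $\sum_t\alpha_t^2<\infty$. Suppose $\langle x,Mx\rangle\ge0$ for all $x$. Then, with probability one, $\|x_t\|$ has a finite limit and $\sum_t\alpha_t\langle x_t,Mx_t\rangle<\infty$.*

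**Proof** Define

$$a_t\doteq\sum_{k\ge0}\kappa^k\alpha_{t+k},\qquad Q_t\doteq2\sum_{k\ge0}\alpha_{t+k}\,\mathbb E_t[M-M_{t+k}],\qquad V_t\doteq\langle x_t,(I+Q_t)x_t\rangle .$$

The triangle inequality in $\ell^2$ gives $\sum_ta_t^2\le(1-\kappa)^{-2}\sum_t\alpha_t^2<\infty$. By (14), $\|Q_t\|\le2K_0a_t\to0$. So there is a deterministic $T$ with $\|x_t\|^2\le2V_t$ for all $t\ge T$.

Splitting off the term $k=0$ of $Q_t$ and using the tower property gives

$$\mathbb E_t[Q_{t+1}-2\alpha_tM_t]=Q_t-2\alpha_tM. \tag{15}$$

Now put $y_t\doteq M_tx_t$ and substitute $x_{t+1}=x_t-\alpha_ty_t$ into $V_{t+1}$:

$$V_{t+1}=\big\langle x_t,(I+Q_{t+1}-2\alpha_tM_t)x_t\big\rangle+\varepsilon_t,$$

$$\varepsilon_t\doteq\alpha_t^2\langle y_t,(I+Q_{t+1})y_t\rangle-\alpha_t\langle y_t,Q_{t+1}x_t\rangle-\alpha_t\langle x_t,Q_{t+1}y_t\rangle .$$

We have $\alpha_t\le a_t$, $\|Q_{t+1}\|\le2K_0a_t/\kappa$, and $\mathbb E_t\|y_t\|^2\le K_0\|x_t\|^2$. Hence $\mathbb E_t|\varepsilon_t|\le K_1a_t^2\|x_t\|^2$ for a constant $K_1$. Together with (15), this gives

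$$\mathbb E_tV_{t+1}\le(1+2K_1a_t^2)V_t-2\alpha_t\langle x_t,Mx_t\rangle,\qquad\forall t\ge T. \tag{16}$$

All terms here are integrable, since $\mathbb E\|x_t\|^2<\infty$ by (14) and induction.

We finish with the argument of Robbins and Siegmund (1971). The products $p_t\doteq\prod_{j\ge t}(1+2K_1a_j^2)$ are finite and decrease to 1. By (16) and $p_{t+1}\ge1$,

$$Y_t\doteq p_tV_t+2\sum_{j=T}^{t-1}\alpha_j\langle x_j,Mx_j\rangle,\qquad t\ge T,$$

is a nonnegative supermartingale, so it converges with probability one. The sum in $Y_t$ is nondecreasing and at most $Y_t$, so it converges too. Thus $V_t$ converges. So does $\|x_t\|^2$, because $\big|V_t-\|x_t\|^2\big|\le2\|Q_t\|V_t\to0$. ■

### 4.3 Convergence of linear GTD(0)

We can now prove the main theorem.

**Theorem 3 (Convergence of linear GTD(0))** *Consider (12) on a finite MDP, with data generated as above and with arbitrary features and initial weights. Let $\eta>\eta_{\min}$, and let the deterministic step sizes $\alpha_t>0$ satisfy $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$. Then $J_{\rm PBE}(\theta_t)\to J^*$ with probability one. In particular, $J_{\rm PBE}(\theta_t)\to0$ with probability one whenever $A\theta=b$ has a solution.*

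**Proof** Apply Theorem 2 twice, giving $x=(z,\sigma)\in Z\times\mathbb R$ first the squared norm $|z|^2+\sigma^2$ and then $\|z\|_G^2+\sigma^2$. In the first case $\langle x,Mx\rangle=z^\top Gz$, and in the second $\langle x,Mx\rangle=q(z)$. Both are nonnegative, by (10) and Lemma 1. Thus, with probability one,

$$|z_t|^2\ \text{ converges},\qquad|z_t|^2+|Gz_t|^2\ \text{ converges},\qquad\sum_t\alpha_tq(z_t)<\infty .$$

By subtraction, $|Gz_t|^2$ converges. Its limit is zero, because $\sum_t\alpha_t|Gz_t|^2\le K\sum_t\alpha_tq(z_t)<\infty$ while $\sum_t\alpha_t=\infty$. Since $z_t$ is bounded and $Gz_t\to0$, Lemma 1 gives

$$0\le J_{\rm PBE}(\theta_t)-J^*\le K\langle z_t,Gz_t\rangle_G\to0. \qquad ■$$

If $A$ is nonsingular, then $U=\mathbb R^n$, and (3) shows that $\theta_t\to A^{-1}b$ with probability one.

## 5. Discussion

The threshold $\eta_{\min}$ enters the proof only through (5), which makes $G$ monotone. A monotone linear map is also monotone in the inner product $\langle\cdot,\cdot\rangle_G$, so one supermartingale calculation makes both squared norms converge. Their difference is the squared length of the expected update. This observation replaces the invariance principle and the comparison with a differential equation. Boundedness of the iterates comes from the same calculation.

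Theorems 1 and 3 contain the theorems of GDA with the same numbers. They use the same threshold, and they require no projection, no independence of samples, and no further regularity of the step sizes. GDA's separate claims about nonlinear approximators and eligibility traces are not treated here. The former are not linear iterations, and for the latter the uniform bounds (14) can fail.

## References

Achleitner, F., Arnold, A., Mehrmann, V. (2023). Hypocoercivity and hypocontractivity concepts for linear dynamical systems. *Electronic Journal of Linear Algebra 39*:33–61.

Benveniste, A., Métivier, M., Priouret, P. (1990). *Adaptive Algorithms and Stochastic Approximations*. Springer.

Borkar, V. S., Meyn, S. P. (2000). The ODE method for convergence of stochastic approximation and reinforcement learning. *SIAM Journal on Control and Optimization 38*(2):447–469.

GDA (undated). Gradient-descent algorithms for approximate policy evaluation by dynamic programming and temporal-difference learning. Manuscript.

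Kara, A. D. (2026). Reinforcement learning with function approximation for non-Markov processes. arXiv:2601.00151.

Krasovskii, N. N. (1963). *Stability of Motion*. Stanford University Press.

Kushner, H. J., Yin, G. G. (2003). *Stochastic Approximation and Recursive Algorithms and Applications*, second edition. Springer.

Levin, D. A., Peres, Y. (2017). *Markov Chains and Mixing Times*, second edition. American Mathematical Society.

Lim, H.-D., Lee, D. (2023). Backstepping temporal difference learning. In *International Conference on Learning Representations*. arXiv:2302.09875.

Liu, S. D., Chen, S., Zhang, S. (2025). The ODE method for stochastic approximation and reinforcement learning with Markovian noise. *Journal of Machine Learning Research 26*. arXiv:2401.07844.

Maei, H. R. (2011). *Gradient Temporal-Difference Learning Algorithms*. PhD thesis, University of Alberta.

Mahadevan, V., Chen, C., Liu, S. D., Zhang, S. (2026). Convergence of two-timescale Markovian stochastic approximations with applications in reinforcement learning. arXiv:2605.31172.

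Robbins, H., Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, pp. 233–257. Academic Press.

Sutton, R. S., Maei, H. R., Precup, D., Bhatnagar, S., Silver, D., Szepesvári, Cs., Wiewiora, E. (2009). Fast gradient-descent methods for temporal-difference learning with linear function approximation. In *Proceedings of the 26th International Conference on Machine Learning*, pp. 993–1000.

Williams, D. (1991). *Probability with Martingales*. Cambridge University Press.

Yu, H. (2017). On convergence of some gradient-based temporal-differences algorithms for off-policy learning. arXiv:1712.09652.

Zhang, S. (2025). Towards formalizing reinforcement learning theory: A Robbins-Siegmund approach. arXiv:2511.03618.
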